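# Recursive estimation at unit roots: sharp thresholds for asymptotic linearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when Sharia's recursive likelihood and M-estimators for autoregressions remain asymptotically linear in the presence of unit roots. The process is non-explosive, and the innovations are i.i.d. and centred, with all moments finite. The score is Lipschitz, its mean satisfies the usual sign and smoothness conditions, and after standardization it differs from $cx$, $c>0$, by a bounded function. If there are unit roots and all are simple, asymptotic linearity from every starting value holds for $c>1/4$ and fails for $c<1/4$. For arbitrary multiplicities the question is decided by a Lyapunov exponent, unless that exponent equals $1/2$. The property holds for all non-explosive autoregressions of all orders if and only if $c\ge1/2$. The non-recursive estimating equation has an asymptotically linear root for every $c$.

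## 1 Introduction

Let $X_1,X_2,\dots$ be observations of an AR($m$) process
$$X_t=\theta^Tx_t+\xi_t,\qquad x_t=(X_{t-1},\dots,X_{t-m})^T,$$
with i.i.d. innovations $\xi_t$. An M-estimator of $\theta$ is a root $v$ of the equation
$$\sum_{s=1}^t x_s\,\phi(X_s-v^Tx_s)=0.\tag{1.1}$$
If $\xi_t$ has density $g$, the choice $\phi=-g'/g$ gives the likelihood equation. The recursive counterpart of (1.1) is
$$\hat\theta_t=\hat\theta_{t-1}+\Gamma_t^{-1}x_t\,\phi(X_t-\hat\theta_{t-1}^Tx_t),\qquad \Gamma_t=\Gamma_0+C_g\sum_{s=1}^tx_sx_s^T,\tag{1.2}$$
where $C_g=E\phi'(\xi_1)$ for smooth $\phi$. We call $\hat\theta_t$ *asymptotically linear* if
$$\Gamma_t^{1/2}(\hat\theta_t-\hat\theta_t^*)\to0\ \text{ in probability, where }\ \hat\theta_t^*=\theta+\Gamma_t^{-1}\sum_{s=1}^tx_s\phi(\xi_s).\tag{1.3}$$

Sharia (2010, Lemma 3.1) gives sufficient conditions for such expansions in a framework that includes non-ergodic models. These conditions lead to a rule for choosing the normalizing sequence, with which the recursion is expected to behave like the non-recursive estimator. Section 4.4 of that paper applies the rule to autoregressions and obtains (1.2). It places no restriction on $\theta$, and it does not verify the conditions of the lemma for this model. We ask how far the expansion (1.3) actually extends.

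Recursive procedures for i.i.d. data were studied by Khas'minskii and Nevelson (1972) and Fabian (1978), and for stationary data by Campbell (1982) and Englund et al. (1989). For linear $\phi$, (1.2) is least squares, whose behaviour at unit roots is described by Lai and Wei (1983) and Chan and Wei (1988). For the non-recursive likelihood theory see Jeganathan (1995).

The closest results for nonlinear recursions are the sufficient conditions for convergence, and for its rate, in Sharia (2007a,b) and Sharia and Zhong (2015, Section 5.3). The standard tool is a quadratic Lyapunov function, as in Lai and Wei (1982). For (1.2) the natural one is $(\hat\theta_t-\theta)^T\Gamma_t(\hat\theta_t-\theta)$. The main part of its drift is non-positive if
$$h(r)=-C_g^{-1}E\phi(\xi_1-r)\tag{1.4}$$
satisfies $h(r)/r\ge1/2$ for all $r\ne0$, a relative of the positive real condition of Ljung (1977). For (1.2) at unit roots, we know of no earlier sufficient condition that goes below this bound, and of no necessary condition for linearly growing $\phi$.

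We show that the answer depends on the *tail slope*
$$c=\lim_{|x|\to\infty}\frac{\phi(x)}{C_g\,x}.$$
Under conditions (I)–(IV) of Section 2, which exclude explosive roots and require $c>0$, the following hold.

* If there are unit roots and all are simple, (1.3) holds for every starting value when $c>1/4$, and fails for some starting values when $c<1/4$.
* For general multiplicities, the two cases are $\lambda<1/2$ and $\lambda>1/2$. Here $\lambda$ is the Lyapunov exponent of a linear equation driven by integrated Brownian motions. In the second case, $t^{\lambda}$ is the order of the remainder when the starting value lies outside a random slab.
* The expansion holds for all orders, all non-explosive $\theta$ and all starting values if and only if $c\ge1/2$.

The failure occurs in familiar models. Take innovations distributed as $0.95N(0,1)+0.05N(0,9)$. For a random walk, the likelihood recursion is strongly consistent, but from every starting value it converges more slowly than $t^{-1/3}$ with positive probability. The non-recursive rate is $t^{-1}$. For a twice integrated process, the same recursion can be unbounded.

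Section 2 describes the model and Section 3 contains the main theorem. Examples are given in Section 4 and concluding remarks in Section 5. Auxiliary results are proved in Appendix A.

## 2 Basic model

Let $X_t=0$ for $t\le0$ and $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$. The matrix $\Gamma_0$ is non-random and positive definite. Recursion (1.2) runs for $t>t_0$, where $t_0\ge0$ is fixed, from an $\mathcal F_{t_0}$-measurable initial value $\hat\theta_{t_0}$. This allows for a pilot sample, or for tuning of the first $t_0$ steps. The following conditions are assumed throughout.

**(I)** The $\xi_t$ are i.i.d., with zero mean, positive variance and finite moments of all orders.

**(II)** All roots of $z^m-\theta_1z^{m-1}-\dots-\theta_m$ lie in the closed unit disc.

**(III)** The function $\phi$ is Lipschitz and $C_g>0$. The function (1.4) satisfies $h(r)=r+O(r^2)$ as $r\to0$, and $rh(r)>0$ for $r\neq0$.

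**(IV)** For some $c>0$, the function $C_g^{-1}\phi(x)-cx$ is bounded.

Let $\zeta_j$ be the distinct roots on the unit circle, and $d_j$ their multiplicities. Put $d=\max_jd_j$ (zero if there are no such roots) and $m_0=m-\sum_jd_j$.

To each $\zeta_j$ attach a Brownian motion $W_j$ with $E|W_j(1)|^2=1$, real if $\zeta_j=\pm1$ and complex otherwise. These are independent, except that conjugate roots have conjugate Brownian motions. Write $W=(W_j)$ and define $F_j=(F_{j,1},\dots,F_{j,d_j})^T$ and $G_j$ by
$$F_{j,1}=W_j,\qquad F_{j,a+1}(s)=\int_0^sF_{j,a},\qquad G_j(s)=\int_0^sF_jF_j^*.$$
Here $*$ is the conjugate transpose. Let $G(s)$ be the block diagonal matrix whose blocks are the $G_j(s)$ and the $m_0\times m_0$ *stable block* $s\mathbf 1$, where $\mathbf 1$ is the identity matrix. With a dot for the time derivative, put
$$\kappa=\operatorname{tr}(G^{-1}\dot G)=\frac{d}{ds}\log\det G.$$
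Let $\Phi(t,s)$ be the transition matrix of the equation
$$\dot u=-c\,G^{-1}\dot G\,u.\tag{2.1}$$

We give the stable coordinates the *order* $a=1/2$, and the coordinates of block $j$ the orders $a=1,\dots,d_j$. Let $N_s$ be the diagonal matrix with entries $s^a$. The scaling $(\tau W)(s)=2^{-1/2}W(2s)$ is invertible, measure preserving and ergodic. For $T=2^k$,
$$N_T^{-1}G(Ts)N_T^{-1}=G(s)\circ\tau^k,\qquad N_T\Phi(Ts,T)N_T^{-1}=\Phi(s,1)\circ\tau^k.\tag{2.2}$$

**Convention.** *Relations between random variables hold almost surely unless stated otherwise. We write $\tilde O(b_t)$ for a quantity that is $O(t^\varepsilon b_t)$ for every $\varepsilon>0$. The letter $C$ denotes non-random constants. In the proofs we take $E\xi_1^2=C_g=1$. This is achieved by rescaling $X_t$, $\phi$ and $\Gamma_0$, and changes neither $\hat\theta_t$ nor $c$.*

We repeatedly use the strong law $M_t=O(1+\langle M\rangle_t^{1/2+\varepsilon})$ for locally square integrable martingales (Shiryayev 1984, Ch. VII, §5).

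## 3 Main results

**Proposition 3.1.** *The limit*
$$\lambda=\lim_{s\to\infty}\frac{\log\|G(s)^{1/2}\Phi(s,1)\|}{\log s}$$
*exists and is non-random. If $c\ge1/2$ then $\lambda\le0$. If $d=0$ then $\lambda=1/2-c$. If $d\ge1$ and $c<1/2$, then*
$$\left(\tfrac12-c\right)(d+1)\le\lambda\le\left(\tfrac12-c\right)d(d+1).\tag{3.1}$$

**Proof.** See Appendix A.

A *slab* is a set $\{v\in\mathbb R^m:|e^T(v-\theta)|\le b\}$ with $\|e\|=1$ and $b<\infty$.

**Theorem 3.1.** *Suppose that (I)–(IV) hold.*

**(a)** *If $\lambda<1/2$, then for every initial value*
$$\Gamma_t^{1/2}(\hat\theta_t-\hat\theta_t^*)=\tilde O(t^{-1/2}).$$

**(b)** *If $\lambda>1/2$, then for almost every realization there is a slab such that, for all $\hat\theta_{t_0}$ outside it,*
$$\|\Gamma_t^{1/2}(\hat\theta_t-\hat\theta_t^*)\|=t^{\lambda+o(1)}.\tag{3.2}$$

**(c)** *If $\lambda>1$, then for the same initial values*
$$\limsup_{t\to\infty}\frac{\log\|\hat\theta_t\|}{\log t}\ge\lambda-1.\tag{3.3}$$

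*In (b) and (c) there are non-random initial values for which the conclusion has probability arbitrarily close to one.*

Call the procedure *globally asymptotically linear* if (1.3) holds for every non-random initial value. Combining the theorem with Proposition 3.1 gives explicit conditions.

**Corollary 3.1.** *Suppose that (I)–(IV) hold.*

**(a)** *If $d=1$, the procedure is globally asymptotically linear for $c>1/4$, and is not for $c<1/4$.*

**(b)** *If $d\ge2$, it is globally asymptotically linear for $c>\frac12-\frac1{2d(d+1)}$, and is not for $c<\frac12-\frac1{2(d+1)}$. For $c<\frac12-\frac1{d+1}$ it is unbounded with positive probability from suitable initial values.*

**(c)** *Given $\phi$ and the law of $\xi_1$, the procedure is globally asymptotically linear for all $m$ and all $\theta$ satisfying (II) if and only if $c\ge1/2$.*

To prove the theorem we separate the roots, as in Chan and Wei (1988). With $B$ the backshift operator, factor
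$$1-\theta_1B-\dots-\theta_mB^m=p_0(B)\prod_j(1-\zeta_jB)^{d_j}.$$
Let $y_t$ consist of the stable block $y_t^0=(B^ip_0(B)^{-1}\xi_{t-1})_{0\le i<m_0}$ and the blocks $y_t^j=((1-\zeta_jB)^{-a}\xi_{t-1})_{1\le a\le d_j}$. Each entry is a linear combination of $X_{t-1},\dots,X_{t-m}$, and the $m$ rational functions of $B$ involved are linearly independent. Hence $y_t=Lx_t$ for an invertible complex matrix $L$. After a linear change within the stable block, its limiting covariance is $\mathbf 1$.

Put
$$V_t=L\Gamma_tL^*,\qquad u_t=(L^*)^{-1}(\hat\theta_t-\theta),\qquad r_t=y_t^*u_{t-1},$$
$$\ell_t=y_t^*V_{t-1}^{-1}y_t,\qquad |u|_t^2=u^*V_tu,\qquad Q_t=|u_t|_t^2=\|\Gamma_t^{1/2}(\hat\theta_t-\theta)\|^2.$$
Then $r_t$ is real, $r_t^2\le\ell_tQ_{t-1}$ and $\det V_t=(1+\ell_t)\det V_{t-1}$. Recursion (1.2) becomes
$$u_t=u_{t-1}+V_t^{-1}y_t\phi_t,\qquad\phi_t=\phi(\xi_t-r_t).\tag{3.4}$$
We use two decompositions of $\phi_t$:
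$$\phi_t=-cr_t+e_t=-h(r_t)+\eta_t.$$
By (IV), $|e_t|\le C(1+|\xi_t|)$ whatever the initial value. By (III), $\eta_t$ is a martingale difference with bounded conditional variance. The first decomposition gives
$$u_t=\Pi(t,s)u_s+f(t,s),\qquad f(t,s)=\sum_{s<i\le t}\Pi(t,i)V_i^{-1}y_ie_i,\tag{3.5}$$
where $\Pi(t,s)$ is the time-ordered product of the matrices $\mathbf 1-cV_i^{-1}y_iy_i^*$ over $s<i\le t$.

The next three lemmas are proved in Appendix A.

**Lemma 3.1.** **(a)** *The variables $\log\|G(1)^{\pm1}\|$ are integrable. The matrix $N_s^{-1}G(s)N_s^{-1}$, its inverse, and $sN_s^{-1}\dot G(s)N_s^{-1}$ are all $\tilde O(1)$.*

**(b)** *The innovations and $W$ can be defined on one probability space so that*
$$N_t^{-1}y_t=\tilde O(t^{-1/2}),\qquad N_t^{-1}(V_t-G(t))N_t^{-1}=\tilde O(t^{-1/6}).$$
*Consequently $G(t)^{-1/2}V_tG(t)^{-1/2}\to\mathbf 1$ and $\ell_t=\tilde O(1/t)$. Moreover, for all large $T$,*
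$$\sum_{t>T}\ell_t^2\le C\Big(\frac1T+\int_T^\infty\kappa^2\Big).\tag{3.6}$$

We work on this space from now on.

**Lemma 3.2.** *Uniformly in $T\le s\le t\le2T$ and in the initial value,*
$$N_T\Pi(t,s)N_T^{-1}=\tilde O(1),\qquad N_Tf(t,s)=\tilde O(T^{1/2}),$$
$$N_T\big(\Pi(t,s)-\Phi(t,s)\big)N_T^{-1}=\tilde O(T^{-1/12}).$$
*There is also a variable $\beta$, determined by $W$ on $[0,2]$ and with $E\log^+\beta<\infty$, such that $\|N_{2T}f(2T,T)\|\le T^{1/2}\beta\circ\tau^k$ for all large $T=2^k$.*

The last lemma provides long *quiet periods*, during which information accumulates no faster than in a stationary model.

**Lemma 3.3.** *Let $R\ge0$ be a finite random variable determined by $W$ on $[0,1]$. There is a constant $M$ such that, for every $K\ge2$, the event $\mathcal E_K$ defined by*
$$R\,\frac{\det G(2)}{\det G(1)}\le M,\qquad \dot G(s)\le\frac{G(s)}s\ \text{ on }[2,K],\qquad\int_K^\infty\kappa^2\le\frac MK$$
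*has positive probability.*

**Proof of Theorem 3.1.** Put $z_k=N_{2^k}u_{2^k}$ and $A_k=(N_2\Phi(2,1))\circ\tau^k$. By (2.2), (3.5) and Lemma 3.2,
$$z_{k+1}=(A_k+E_k)z_k+f_k,\qquad\|E_k\|\le2^{-k/13},\qquad\|f_k\|\le2^{k/2}\beta\circ\tau^k,\tag{3.7}$$
where the bounds hold for all large $k$. The matrices $E_k$ do not depend on the initial value, and $\beta\circ\tau^k\le2^{o(k)}$.

The variables $\log^+\|A_0^{\pm1}\|$ are integrable, as shown in the proof of Proposition 3.1. So the Oseledets–Pesin reduction theorem applies on $\mathbb C^m=\mathbb R^{2m}$ (Katok and Mendoza 1995, Theorem S.2.10). For each $\varepsilon>0$ it gives invertible real-linear maps $U_k$, with $\log\|U_k^{\pm1}\|=o(k)$, such that $U_{k+1}^{-1}A_kU_k$ is block diagonal. There is one block for each Lyapunov exponent $\lambda_i$ (to base 2), and its singular values lie in $[2^{\lambda_i-\varepsilon},2^{\lambda_i+\varepsilon}]$. The largest exponent is $\lambda$.

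Since $U_{k+1}^{-1}E_kU_k\to0$, we have
$$\|U_{k+1}^{-1}z_{k+1}\|\le(2^{\lambda+\varepsilon}+o(1))\|U_k^{-1}z_k\|+2^{k/2+o(k)}.$$
As $\varepsilon$ is arbitrary, and Lemma 3.2 covers the times between powers of two,
$$Q_t=\tilde O\big(t^{\max(2\lambda,1)}\big).\tag{3.8}$$

**Part (a).** Here (3.8) gives only $Q_t=\tilde O(t)$, and so $r_t,\phi_t=\tilde O(1)$. At this size the recursion is still nonlinear. We show that a quiet period eventually reduces the error to a size from which it cannot grow back.

*Step 1: a stationary bound.* We have $\|E_kz_k\|\le2^{k/2}$ for large $k$. Iterating (3.7) therefore gives $2^{-k/2}\|z_k\|\le o(1)+R_0\circ\tau^k$, where
$$R_0=\sum_{i\ge1}2^{-i/2}\,\|A_{-1}\cdots A_{-i+1}\|\,(1+\beta\circ\tau^{-i}).$$
By the subadditive ergodic theorem for $\tau^{-1}$, the products have norms $2^{\lambda i+o(i)}$. Thus $R_0$ is finite, and it is determined by $W$ on $[0,1]$. With $R=2\|G(1)\|(1+R_0)^2$ we obtain
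$$Q_{2^k}\le2^k\,R\circ\tau^k\quad\text{for all large }k.\tag{3.9}$$

*Step 2: the quadratic form.* From (3.4),
$$Q_t=Q_{t_0}+\sum_{t_0<s\le t}H(r_s)+n_t,\tag{3.10}$$
where
$$H(r)=r^2-2rh(r),\qquad n_t=\sum_{t_0<s\le t}\Big(2r_s\eta_s+\frac{\ell_s\phi_s^2}{1+\ell_s}\Big)=\tilde O(t^{1/2}).$$
The ratio $h(r)/r$ is continuous and positive, with limits $1$ at zero and $c$ at infinity. So there are $c_0\in(0,1/2)$ and $C_1$ such that, for all $r$,
$$H(r)\le(1-2c_0)r^2,\qquad H(r)\le C_1r^4.\tag{3.11}$$
Also $H(r)\le-r^2/2$ for small $|r|$.

*Step 3: quiet periods.* We claim that
$$\liminf_{T\to\infty}\ Q_T\sum_{t>T}\ell_t^2=0.\tag{3.12}$$
Apply Lemma 3.3 to $R$, and fix a power of two $K\ge4$. By ergodicity, $\tau^kW\in\mathcal E_K$ for infinitely many $k$. Let $T=2^k$ run through these values. Since $H(r_s)\le\ell_sQ_{s-1}$, Gronwall's inequality with (3.9) and (3.10) gives
$$Q_{2T}\le\big(Q_T+\tilde O(T^{1/2})\big)\frac{\det V_{2T}}{\det V_T}\le(M+o(1))T.$$

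Choose a large integer $n$, put $\delta=2^{1/n}-1$, and divide $[2T,KT]$ at the points $\lfloor2^{i/n}T\rfloor$. Let $T'<T''$ be consecutive division points. The matrix $G(s)/s$ is non-increasing on $[2T,KT]$, so $V_{T''}\le(1+\delta')V_{T'}$ with $\delta'=\delta+o(1)$. With sums over $T'<s\le T''$, it follows that
$$\sum|y_s^*u_{T'}|^2\le\delta'Q_{T'},\qquad\sum\ell_s\le\sum y_s^*V_{T'}^{-1}y_s\le m\delta'.$$

Put $S^2=\sum r_s^2$. A coordinate of order $a$ of $V_s^{-1}y_s$ is $\tilde O(s^{-a-1/2})$. The strong law and summation by parts then show that the partial sums of $V_s^{-1}y_s\eta_s$ over this interval are $\tilde O(1)$ in the norm $|\cdot|_{T'}$. Also $|h(r)|\le C|r|$ and $|V_s^{-1}y_s|_{T'}^2\le\ell_s$. Hence (3.4) and the Cauchy–Schwarz inequality give
$$\max_{T'\le t\le T''}|u_t-u_{T'}|_{T'}\le C\sqrt{m\delta'}\,S+\tilde O(1).$$
Writing $r_s=y_s^*u_{T'}+y_s^*(u_{s-1}-u_{T'})$, we find
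$$S\le\sqrt{\delta'Q_{T'}}+Cm\delta'S+\tilde O(1).$$
If $n$ was chosen large enough, (3.10) and (3.11) now give
$$Q_{T''}\le\Big(1+\frac{(1-2c_0)\delta'}{(1-Cm\delta')^2}\Big)Q_{T'}+\tilde O(T^{1/2})\le(1+\delta)^{1-c_0}Q_{T'}+o(T).$$

The number of intervals does not depend on $T$, so $Q_{KT}\le(MK^{1-c_0}+o(1))T$. By (3.6) and scaling, $\sum_{t>KT}\ell_t^2\le C(1+M)/(KT)$. The lower limit in (3.12) is therefore at most $CM(1+M)K^{-c_0}$. Since $K$ is arbitrary, (3.12) follows.

*Step 4: the error stays small.* By (3.12), there are arbitrarily large $T$ with $8C_1Q_T\sum_{t>T}\ell_t^2\le1$. Take such a $T$, and suppose that $Q_s\le2Q_T+s^{2/3}$ for $T\le s<t$. By (3.10) and the second inequality in (3.11),
$$Q_t\le Q_T+C_1\sum_{T<s\le t}\ell_s^2(8Q_T^2+2s^{4/3})+n_t-n_T\le2Q_T+2C_1\sum_{s\le t}\ell_s^2s^{4/3}+2\max_{s\le t}|n_s|.$$
The last two terms do not depend on $T$ and are $\tilde O(t^{1/2})$. For $T$ large enough, induction therefore gives $Q_t\le2Q_T+t^{2/3}$ for all $t\ge T$.

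It follows that $r_t\to0$, so $H(r_t)\le-r_t^2/2$ for large $t$. Since $\sum r_s\eta_s=o(\sum r_s^2)+O(1)$ and $\sum\ell_s\phi_s^2=\tilde O(1)$, (3.10) yields $Q_t=\tilde O(1)$. Thus $r_t^2=\tilde O(1/t)$.

*Step 5: the expansion.* By (3.4), $V_tu_t=V_{t-1}u_{t-1}+y_t(r_t+\phi_t)$. Therefore
$$V_tu_t-\sum_{s\le t}y_s\phi(\xi_s)=O(1)+\sum_{t_0<s\le t}y_s(r_s-h(r_s))+\sum_{t_0<s\le t}y_s(\eta_s-\phi(\xi_s)).$$
Here $|r_s-h(r_s)|\le Cr_s^2$, and $\eta_s-\phi(\xi_s)$ is a martingale difference with conditional variance at most $Cr_s^2$. A coordinate of order $a$ of the right-hand side is thus $\tilde O(t^{a-1/2})$. Multiplying by $V_t^{-1/2}$ and using Lemma 3.1 proves (a).

**Part (b).** Now $c<1/2$, so every $\Pi(t,s)$ is invertible. The solutions of the adjoint equation
$$w_k=(A_k+E_k)^*w_{k+1}$$
form a finite-dimensional space. We first find a non-zero solution with
$$\|w_k\|\le2^{-\lambda k+o(k)}.\tag{3.13}$$
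This is an instance of the stability of Lyapunov exponents under exponentially small perturbations (compare Ruelle 1979), and we give the short argument.

Take $4\varepsilon$ smaller than the gap between $\lambda$ and the next exponent, if there is one. Split $q_k=U_k^Tw_k$ into the part $q_k^+$ in the block of $\lambda$ and the rest $q_k^-$. For all $k$ beyond some $k_1$, the map $q_{k+1}\mapsto q_k$ preserves the cone $\|q^-\|\le\|q^+\|$, and on this cone it multiplies $\|q^+\|$ by at least $2^{\lambda-2\varepsilon}$. Start in the cone at time $n$, solve backwards, and normalize so that $\|q_{k_1}\|=1$. Then
$$\|q_k\|\le\sqrt2\cdot2^{-(\lambda-2\varepsilon)(k-k_1)},\qquad k_1\le k\le n.$$
A subsequential limit as $n\to\infty$ gives a non-zero solution with $\limsup k^{-1}\log_2\|w_k\|\le-\lambda+2\varepsilon$. For each $\varepsilon$, the solutions with this property form a non-zero subspace. These subspaces are nested, so their intersection is non-zero. This proves (3.13).

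By (3.7),
$$w_{k+1}^*z_{k+1}=w_k^*z_k+w_{k+1}^*f_k.$$
Since $\lambda>1/2$, the series $\sum|w_{k+1}^*f_k|$ has a finite bound that does not depend on the initial value. Together with (3.5), this shows that $w_k^*z_k$ converges, and that its limit differs by a bounded amount from a non-zero linear function of $\hat\theta_{t_0}-\theta$. Taking the real or the imaginary part, we obtain a slab outside which the limit is not zero.

For initial values outside this slab, $\|z_k\|\ge2^{\lambda k-o(k)}$. Lemma 3.2, applied between $t$ and the next power of two, and (3.8) then give $Q_t=t^{2\lambda+o(1)}$. By the strong law, $\Gamma_t^{1/2}(\hat\theta_t^*-\theta)=\tilde O(1)$, and (3.2) follows.

**Part (c).** Let $\pi$ be the projection onto the coordinates of order at most $1$, and put
$$\omega=\min_{\|z\|=1}\ \max_{1\le s\le2}\|\pi\Phi(s,1)z\|.$$
We show that $\omega>0$. It suffices to consider a solution $u$ of (2.1) in one block $j$, whose first coordinate vanishes on $[1,2]$. On this interval,
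$$(G_j^{-1}F_j)_1\cdot F_j^*u=0.$$
The first factor cannot vanish on a subinterval. Otherwise, since $(G_j^{-1})_{11}>0$, the path $W_j$ would be continuously differentiable there. Hence $F_j^*u\equiv0$, and $u$ is constant. As $F_{j,a}$ has exactly $a-1$ derivatives, this forces $u=0$.

By ergodicity, $\omega\circ\tau^k$ exceeds a positive constant for infinitely many $k$. For such $T=2^k$, (2.2) and Lemma 3.2 give an integer $t\in[T,2T]$ with
$$T\|u_t\|\ge\|\pi N_Tu_t\|\ge(\omega\circ\tau^k-o(1))\|z_k\|-\tilde O(T^{1/2})\ge T^{\lambda-o(1)}.$$
This proves (3.3).

Finally, a slab occupies a vanishing proportion of a ball whose radius tends to infinity. Averaging the initial value over such balls and using Fubini's theorem gives the last assertion. $\diamondsuit$

**Remark 3.1.**

**(i)** The value $1/4$ can be explained informally for a random walk. While the prediction error $r_t$ is large, the recursion acts like least squares with its gain multiplied by $c$. The estimation error then decays like $\Gamma_t^{-c}\approx t^{-2c}$. The regressor grows like $t^{1/2}$, so $r_t\approx t^{1/2-2c}$, which stays large if $c<1/4$.

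**(ii)** Part (a) needs no lower bound on $h(r)/r$ at moderate $r$ beyond positivity. In particular it goes beyond the condition $h(r)/r\ge1/2$ even when $c\ge1/2$.

**(iii)** Part (b) does not contradict Lemma 3.1 of Sharia (2010). With the norming $\Gamma_t^{1/2}$, the martingale term in condition (2) of that lemma is $\tilde O(1)$. It is condition (1) that fails, although $\Gamma_t$ is the normalizing sequence designed to satisfy it.

## 4 Special models and examples

**4.1. The random walk.** In this model the failure cannot be avoided by a good initial value.

**Proposition 4.1.** *Suppose that (I)–(IV) hold with $m=1$, $\theta=1$ and $c<1/4$. For every $t_0$ and every initial value, $\Gamma_t^c(\hat\theta_t-1)$ converges to a finite random variable $Z$. If $\xi_1$ is unbounded, then $P(Z\ne0)>0$.*

**Proof.** Let $\Delta_t=\hat\theta_t-1$ and $n=t_0+2$. Since $1-cx\ge(1-x)^c$ on $[0,1]$, we have $\Pi(t,n)\ge(\Gamma_n/\Gamma_t)^c$. Since $\sum\ell_t^2<\infty$, the product $\Gamma_t^c\,\Pi(t,n)$ has a finite positive limit. By (3.5),
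$$\frac{\Delta_t}{\Pi(t,n)}=\Delta_n+\sum_{n<s\le t}\frac{X_{s-1}e_s}{\Pi(s,n)\Gamma_s}.\tag{4.1}$$

Put $D_s=\min_\mu\sum_{n\le i<s}(X_i-\mu)^2$. This variable depends only on $\xi_{n+1},\xi_{n+2},\dots$, and $\Gamma_s\ge\Gamma_0+D_s$. We claim that $D_s\ge s^{2-o(1)}$. Take about $s^\varepsilon$ disjoint intervals of length $l=\lfloor s^{1-\varepsilon}\rfloor$ in $[n,s)$. Their centred sums of squares are independent, and each is at most $D_s$. By Donsker's theorem, each exceeds a fixed positive multiple of $l^2$ with probability at least $1/2$. The Borel–Cantelli lemma proves the claim.

Choose $0<\delta<1/2-2c$. We have $\sum X_{s-1}^2\Gamma_s^{-1-\delta}\le\Gamma_0^{-\delta}/\delta$. By the Cauchy–Schwarz inequality, the absolute values of the terms of the series in (4.1) sum to at most
$$b=C\Big(\sum_{s>n}\frac{(1+|\xi_s|)^2}{(\Gamma_0+D_s)^{1-2c-\delta}}\Big)^{1/2}<\infty.$$
So $Z$ exists, and $Z\ne0$ whenever $|\Delta_n|>b$.

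The variable $b$ is independent of $\mathcal F_n$. If $\xi_1$ is unbounded, then so is
$$\Delta_n=\Delta_{n-1}+\Gamma_n^{-1}X_{n-1}\phi(\xi_n-r_n),$$
because $c>0$ and $P(X_{n-1}\ne0)>0$. Hence $P(|\Delta_n|>b)>0$. $\diamondsuit$

With unbounded innovations, the recursion is thus strongly consistent, yet with positive probability $|\hat\theta_t-1|=t^{-2c+o(1)}$. This happens even if it is started at the true parameter.

**4.2. Contaminated normal innovations.** Let $g$ be the density of $(1-p)N(0,1)+pN(0,\sigma^2)$, with $0<p<1$ and $\sigma>1$. Take $\phi=-g'/g$, so that (1.2) is the likelihood recursion and $C_g$ is the Fisher information $i^g$.

The function $\phi(x)-x/\sigma^2$ and its derivatives are bounded. Also, for $r>0$,
$$i^g\,h(r)=\int_0^\infty\phi(x)\big(g(x-r)-g(x+r)\big)\,dx>0,$$
and $h$ is odd. So (I), (III) and (IV) hold with $c=1/(\sigma^2i^g)$. Convexity of Fisher information gives $i^g<1$, and the Cramér–Rao inequality gives $i^g\ge1/(1-p+p\sigma^2)$. Hence
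$$\frac1{\sigma^2}<c\le\frac{1-p}{\sigma^2}+p.$$

At simple unit roots, the likelihood recursion is therefore globally asymptotically linear for all $p$ if and only if $\sigma\le2$. When $\sigma>2$, it fails for every sufficiently small $p>0$.

For $p=0.05$ and $\sigma=3$ we get $c\le7/45<1/6$. Proposition 4.1 then gives the slow convergence for the random walk stated in the introduction. For $X_t=2X_{t-1}-X_{t-2}+\xi_t$, (3.1) gives $\lambda\ge31/30$. From suitable initial values, the recursion is then unbounded with probability arbitrarily close to one.

The theorem also shows how to repair this. Replace $\phi$ by
$$\phi_b(x)=\phi(x)+\tfrac12\,i^g\,(|x|-b)^+\operatorname{sign}x,$$
and use the corresponding $C_g$. Conditions (III) and (IV) still hold, and the tail slope exceeds $1/2$ for large $b$. The modified recursion is globally asymptotically linear for every $\theta$ satisfying (II). Its variance factor $E\phi_b^2(\xi_1)/C_g^2$ tends to the efficient value $1/i^g$ as $b\to\infty$.

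**4.3. The non-recursive estimator.** The following standard fact shows that the thresholds are a feature of the recursion alone.

**Proposition 4.2.** *Under (I)–(III), with probability tending to one, equation (1.1) has a root $\tilde\theta_t$, and these roots can be chosen so that $\Gamma_t^{1/2}(\tilde\theta_t-\hat\theta_t^*)\to0$ in probability.*

**Proof.** See Appendix A.

## 5 Concluding remarks

The normalizing sequence in (1.2) is chosen from the slope of $h$ at zero. Under (I)–(IV), this choice gives asymptotic linearity in every stable autoregression. At unit roots the regressors grow, so a small estimation error can produce a large residual, and the slope at infinity matters as well. The threshold for this slope is $1/4$ at simple unit roots and $1/2$ over all multiplicities.

We have not settled the critical case $\lambda=1/2$. For $d\ge2$, the exponent is located only by the bounds (3.1), and we do not know whether it is monotone in $c$. The results concern procedure (1.2), and do not cover procedures with truncations or with gains that depend on the residuals.

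## APPENDIX A

**Proof of Lemma 3.1.** (a) Let $\psi_1,\dots,\psi_{d_j}$ be a real orthonormal basis of the span of $s,\dots,s^{d_j}$ in $L^2[0,1]$. Let $Y$ be the matrix with entries $\int_0^1F_{j,a}\psi_b$. By Bessel's inequality $G_j(1)\ge YY^*$, so $\det G_j(1)\ge|\det Y|^2$.

The right-hand side is a polynomial in finitely many Gaussian variables. It is not almost surely zero, because it is positive for paths near $W_j(s)=s$. For such a polynomial $q$ there is $\alpha>0$ with $P(|q|\le x)\le Cx^\alpha$ (Carbery and Wright 2001). Since $\|G(1)\|$ has all moments, $\log\|G(1)^{\pm1}\|$ are integrable.

The bounds on $G$ follow from (2.2) and the Borel–Cantelli lemma at powers of two, and from monotonicity in between. The bound on $\dot G$ follows from $F_{j,a}(s)=\tilde O(s^{a-1/2})$.

(b) Put $S_t^{j,1}=\sum_{s\le t}\zeta_j^{-s}\xi_s$ and $S_t^{j,a+1}=\sum_{s\le t}S_s^{j,a}$. Then $y_t^{j,a}=\zeta_j^{t-1}S_{t-1}^{j,a}$.

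We use the following case of Theorem 1.3 of Gouëzel (2010). Suppose that independent centred random vectors are bounded in every $L^p$, and that the covariance of the sum of any $n$ consecutive terms is $n\Sigma+O(1)$, uniformly. Then their partial sums can be coupled with a Brownian motion of covariance $\Sigma$, with error $O(t^{1/3})$.

Apply this to the real and imaginary parts of $\zeta_j^{-s}\xi_s$. The covariance condition follows by summing geometric series. By induction on $a$,
$$S_{t-1}^{j,a}-F_{j,a}(s)=O(t^{a-2/3}),\qquad t-1\le s\le t.\tag{A1}$$
Also $\xi_t$ and $y_t^0$ are $\tilde O(1)$. This gives the bound on $N_t^{-1}y_t$, and the required approximation of the diagonal unit root blocks of $V_t$.

For the other blocks, note that $S_t^{j,a}=\tilde O(t^{a-1/2})$ and $S_t^{j,a}-S_{t-1}^{j,a}=\tilde O(t^{a-1})$. If $j\ne j'$, the partial sums of $(\zeta_j\bar\zeta_{j'})^s$ are bounded. Summation by parts gives
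$$\sum_{s\le t}y_s^{j,a}\,\overline{y_s^{j',b}}=\tilde O(t^{a+b-1/2}).$$

The stable block satisfies $y_{s+1}^0=Dy_s^0+v\xi_s$, where $D$ has spectral radius less than one and $\mathbf 1=D D^T+vv^T$. Consider
$$Y_t=\sum_{s\le t}y_s^0\,\overline{y_s^{j,a}},\qquad Y_t'=\sum_{s\le t}y_s^0(y_s^0)^T.$$
Shifting the summation index by one, substituting the recursion and using the strong law, we get
$$(\mathbf 1-\bar\zeta_jD)Y_t=\tilde O(t^a),\qquad Y_t'-DY_t'D^T=t\,vv^T+\tilde O(t^{1/2}).$$
So $Y_t=\tilde O(t^a)$ and $Y_t'=t\mathbf 1+\tilde O(t^{1/2})$. This completes the approximation of $V_t$.

Finally, by (A1), for large $t$ and $t-1\le s\le t$,
$$\ell_t\le2y_t^*G(s)^{-1}y_t\le4\kappa(s)+2\|y_t^0\|^2/s+\tilde O(t^{-4/3}).$$
By the ergodic theorem, the averages of $\|y_t^0\|^4$ converge to a constant. Squaring, integrating over $s$ and summing over $t>T$ gives (3.6). $\diamondsuit$

**Proof of Proposition 3.1.** For a solution $u$ of (2.1), put $q=u^*Gu$. Then
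$$\dot q=(1-2c)\,u^*\dot Gu,\qquad0\le u^*\dot Gu\le\kappa q.\tag{A2}$$
So between two times, $\log q$ changes by at most $|1-2c|$ times the change in $\log\det G$. By Lemma 3.1(a), $\log^+\|A_0^{\pm1}\|$ are integrable, where $A_0=N_2\Phi(2,1)$.

Apply the subadditive ergodic theorem to $A_{k-1}\cdots A_0=N_{2^k}\Phi(2^k,1)$. Together with Lemma 3.1(a) and (A2), it shows that $\lambda$ exists and is non-random. The same holds for each block, and $\lambda$ is the largest of the block exponents.

The stable block has exponent $1/2-c$. If $c\ge1/2$, then $q$ is non-increasing, so $\lambda\le0$.

Now let $c<1/2$. By Lemma 3.1(a), $\det G_j(s)=s^{d_j(d_j+1)+o(1)}$. Applying (A2) within block $j$ bounds its exponent above by $(1/2-c)d_j(d_j+1)$. By Liouville's formula, the determinant of block $j$ of $G(s)^{1/2}\Phi(s,1)$ is
$$(\det G_j(s))^{1/2-c}(\det G_j(1))^c.$$
The norm of this block is at least the $d_j$-th root of its determinant, so its exponent is at least $(1/2-c)(d_j+1)$. Taking the maximum over the blocks gives (3.1). $\diamondsuit$

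**Proof of Lemma 3.2.** The matrix $\mathbf 1-cV_i^{-1}y_iy_i^*$ is self-adjoint for the inner product defined by $V_i$. Its eigenvalues belong to $\{1,\ 1-c\ell_i/(1+\ell_i)\}$, so for large $i$ it does not increase $|\cdot|_i$. Also $V_i\le(1+\ell_i)V_{i-1}$. Put $\rho=\det V_{2T}/\det V_T$, which is $\tilde O(1)$. For large $T$,
$$|\Pi(t,s)u|_t^2\le\rho\,|u|_s^2.$$
With Lemma 3.1, this gives the bound on $\Pi$. By (A2), the same bound holds for $\Phi$.

Next, $|V_i^{-1}y_i|_i^2=\ell_i/(1+\ell_i)\le\log(1+\ell_i)$. By the Cauchy–Schwarz inequality and the law of large numbers, for large $T$,
$$|f(t,s)|_t^2\le\rho\log\rho\sum_{T<i\le2T}e_i^2\le C\rho^2T.$$
This gives both bounds on $f$, with $\beta=C\|G(1)^{-1}\|^{1/2}\det G(2)/\det G(1)$.

It remains to compare $\Pi$ and $\Phi$. Measure a matrix $Y$ by $\|N_TYN_T^{-1}\|$. In this norm, $V_i^{-1}y_iy_i^*$ and $G^{-1}\dot G$ are $\tilde O(1/T)$ on $[T,2T]$. For $t-s\le T^{11/12}$, expansion to first order gives
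$$\Pi(t,s)=\mathbf 1-cV_s^{-1}(V_t-V_s)+\tilde O(T^{-1/6}),$$
$$\Phi(t,s)=\mathbf 1-cG(s)^{-1}(G(t)-G(s))+\tilde O(T^{-1/6}).$$
By Lemma 3.1(b), these differ by $\tilde O(T^{-1/6})$. Divide a general interval into $O(T^{1/12})$ such pieces, and write the difference of the two products as a telescoping sum. All partial products are $\tilde O(1)$, so the difference is $\tilde O(T^{-1/12})$. $\diamondsuit$

**Proof of Lemma 3.3.** The stable block satisfies the second condition with equality, and it contributes $m_0/s$ to $\kappa$. For the other blocks put $\kappa_j=F_j^*G_j^{-1}F_j$, so that $\dot G_j\le\kappa_jG_j$. We prescribe the path in three stages, for one root from each conjugate pair. We use the Markov property, and the fact that on a bounded interval Brownian increments follow those of any continuous path, to any accuracy, with positive probability.

*The interval $[0,2]$.* Choose $M_0$ so that, with positive probability, $R$, $\|G(1)^{\pm1}\|$ and all $\|F_j(1)\|$ are at most $M_0$. On this event, Hermite interpolation gives a polynomial $p_j$ such that $(p_j^{(d_j-1)},\dots,p_j)^T$ equals $F_j(1)$ at $1$, vanishes at $2$, and is bounded by $CM_0$ in between. Let $W_j$ follow $p_j^{(d_j-1)}$ closely. We obtain a constant $M_1$ such that, for every $\varepsilon>0$, the event
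$$R\,\frac{\det G(2)}{\det G(1)}\le M_1,\qquad G(2)\ge M_0^{-1}\mathbf 1,\qquad\max_j\|F_j(2)\|<\varepsilon$$
has positive probability.

*The interval $[2,J]$.* Fix a smooth, real, non-zero function $\chi$ of period one that vanishes near the integers. Its derivatives are linearly independent on $[0,1]$, by uniqueness for linear differential equations. Let $\alpha\in(0,1]$ and let $J\ge K$ be an integer; both are chosen below.

Let $W_j(s)-W_j(2)$ stay within $\varepsilon$ of $\alpha\chi^{(d_j-1)}(s)$ on $[2,J]$. For $\varepsilon$ small, depending on $\alpha$ and $J$, the path $F_j$ is uniformly close to $\alpha(\chi^{(d_j-1)},\dots,\chi)^T$. Then $\|F_j(J)\|\le1$, and on $[2,J]$
$$\|F_j(s)\|^2\le C\alpha^2,\qquad G_j(s)\ge\big(M_0^{-1}+\gamma\alpha^2\lfloor s-2\rfloor\big)\mathbf 1,$$
where $C$ and $\gamma>0$ depend only on $\chi$ and $d$. Consequently
$$\kappa_j(s)\le\min(CM_0\alpha^2,\ M_2/s),\qquad2\le s\le J,$$
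with $M_2$ independent of $\alpha$, $J$ and $K$. Choose $\alpha$ so that $CM_0\alpha^2\le1/K$. This gives the second condition of $\mathcal E_K$, and also $\int_K^J\kappa_j^2\le M_2^2/K$.

*The interval $[J,\infty)$.* Given $F_j(J)=v$, the process $F^v(s)=F_j(J+s)$ is the sum of an independent copy of $F_j$ and a polynomial vector. For $\|v\|\le1$, the $a$-th coordinate of this polynomial is at most $C(1+s)^{a-1}$ in modulus. Put $G^v(s)=\int_0^sF^v(F^v)^*$ and
$$k_\mu(s)=\sup_{\|v\|\le1}F^v(s)^*\big(\mu\mathbf 1+G^v(s)\big)^{-1}F^v(s).$$
The polynomial changes $N_s^{-1}G^v(s)N_s^{-1}$ by only $\tilde O(s^{-1/2})$. So Lemma 3.1(a) gives $k_1(s)=\tilde O(1/s)$. The function $k_1$ is also locally bounded, and $k_\mu\downarrow0$ pointwise as $\mu\to\infty$. By dominated convergence, $\int_0^\infty k_\mu^2\to0$.

Choose $\mu$ so that, with probability at least $1/2$, this integral is at most $1/K$ for every block. This choice does not depend on $J$. Then choose $J$ with $\gamma\alpha^2(J-2)\ge\mu$, so that $G_j(J)\ge\mu\mathbf 1$, and finally choose $\varepsilon$.

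With positive probability all three stages succeed. In that case $\int_K^\infty\kappa_j^2\le(M_2^2+1)/K$ for every $j$. Since $\kappa=m_0/s+\sum_j\kappa_j$, the event $\mathcal E_K$ occurs with a constant $M$ independent of $K$. $\diamondsuit$

**Proof of Proposition 4.2.** For $v\in\mathbb C^m$ put $\rho_s=\operatorname{Re}(y_s^*N_t^{-1}v)$ and
$$\mathcal R_t(v)=N_t^{-1}\sum_{s\le t}y_s\big(\phi(\xi_s-\rho_s)-\phi(\xi_s)+\rho_s\big).$$
For fixed $v$, the compensator of this sum is $O(\sum_{s\le t}\|N_t^{-1}y_s\|^3)$, and the sum of conditional variances is $O(\sum_{s\le t}\|N_t^{-1}y_s\|^4)$. Both tend to zero by Lemma 3.1, so $\mathcal R_t(v)\to0$ in probability.

The matrix $N_t^{-1}V_tN_t^{-1}$ converges in law to the invertible matrix $G(1)$. Hence the Lipschitz constants of $\mathcal R_t$ are tight, and the convergence is uniform on bounded sets. For the same reason, $Y_t=\Gamma_t^{1/2}(\hat\theta_t^*-\theta)$ is tight. Uniformly for $w$ in bounded subsets of $\mathbb R^m$, we therefore have
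$$\Gamma_t^{-1/2}\sum_{s\le t}x_s\,\phi\big(\xi_s-x_s^T\Gamma_t^{-1/2}w\big)=Y_t-w+o_P(1).$$
By Brouwer's theorem, with probability tending to one, the left-hand side has a zero $w_t=Y_t+o_P(1)$. Take $\tilde\theta_t=\theta+\Gamma_t^{-1/2}w_t$. $\diamondsuit$
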